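\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Disc}{Disc}
\DeclareMathOperator{\bd}{bd}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\begin{center}
{\bf CRITICAL RANKS OF RATED EXTREMALITY FOR SEMIALGEBRAIC SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} The rated extremal principle of Mordukhovich and Phan holds for every rank $\alpha\in[0,1)$. We study how much of this range is needed for $m\ge2$ closed semialgebraic sets of degree at most $d\ge2$ in $\R^n$. Every stationary system of this kind has a least rank, which is a fraction with denominator at most $(2d)^{(n+1)((m-1)n+1)}$. For $n\ge7$ we construct systems with least ranks $1/Q$ and $1-1/Q$, where $Q=d^{(m-1)(n-4)(n-6)}$. Thus the gaps at $0$ and at $1$ both equal $d^{-(1+o(1))(m-1)n^2}$ as $n,d\to\infty$. Positive least ranks below $2^{-cn^2}$ occur, for large odd $n$, even for a linear subspace and the graph of a quadratic mapping.

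\section{Introduction}

The extremal principle takes the place of convex separation in nonconvex variational analysis; see \cite{M}. It applies to closed sets that arbitrarily small shifts can pull apart on a fixed neighborhood of a common point. Mordukhovich and Phan \cite{MP} showed that the neighborhood may shrink: it is enough that shifts of size $r$ separate the sets on a ball of radius $\gamma r^\alpha$ with a {\em rank} $\alpha<1$. Rank $0$ is the classical case, and the principle fails for rank $1$. Their version with general rate functions, like Kruger's earlier notion of {\em stationarity} \cite{K}, allows any radius that is large compared with $r$.

It is natural to ask how far this extension reaches for constraints with polynomial data. How small must a rank be to force classical extremality? Do general rate functions add anything to ranks? If not, how close to $1$ must the ranks go?

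These are questions about a H\"older exponent, namely the order of semiregularity in the sense of Kruger and Thao \cite{KT}. H\"older exponents of polynomial systems have been studied extensively through \L ojasiewicz inequalities and error bounds \cite{BM,Ko,KSS,LP,LMP}. For functions of $n$ variables described by polynomials of degree $d$, the \L ojasiewicz exponent is at most $(8d)^{2(n+7)}$ \cite{BM}, and a standard chain of powers attains $d^n$. One could expect ranks to behave in the same way.

In this paper we show that they do not. For $m,d\ge2$ put
\begin{equation}\label{QD}
Q:=d^{(m-1)(n-4)(n-6)},\qquad \Delta:=(2d)^{(n+1)((m-1)n+1)}.
\end{equation}
Every stationary system of $m$ closed semialgebraic sets of degree at most $d$ in $\R^n$ has a least rank, which is either $0$ or a fraction in $[1/\Delta,1-1/\Delta]$. Our main result is that, for $n\ge7$, both $1/Q$ and $1-1/Q$ occur, as does every fraction in $(0,1)$ with denominator below $Q^{1/6}$. The logarithms of $Q$ and $\Delta$ are asymptotically equal as $n,d\to\infty$.

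The factor $n^2$ has the following origin. The coordinates of a shift store intermediate results of a long computation. A nearby common point of the shifted sets is a witness that one step of this computation is wrong. The same $n$ coordinates of that point can therefore check each of about $(m-1)n$ steps, and each step can raise a number to a power close to $d^n$. Reusing variables under a universal quantifier is an idea known from lower bounds for quantifier elimination \cite{DH,W}. Here it has to be carried out with one quantifier alternation and with translations only.

Section~2 collects definitions and the facts that we quote. Section~3 proves the upper bound and shows that it fails without semialgebraicity. Section~4 contains the main construction. Section~5 treats smooth systems and bounds from below the number of variables in any polynomial criterion that recognizes their ranks.

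Norms are Euclidean unless indicated, $\B$ is the closed unit ball, and $\bd A$ is the boundary of $A$. We write $f\asymp g$ if $f/g$ lies between two positive constants. Constants may depend on the system under consideration.

\section{Preliminaries from Variational Analysis and Semialgebraic Geometry}

Throughout, $m,d\ge2$, and a {\em system} consists of closed sets $\Omega_1,\ldots,\Omega_m\subset\R^n$ containing the origin, which is our reference point.

\begin{Definition}[Ranks and stationarity]
Consider vectors $a_{i\nu}\in\R^n$ with $r_\nu:=\max_i\|a_{i\nu}\|\to0$ and radii $\rho_\nu>0$ such that
\begin{equation}\label{sep}
\bigcap_{i=1}^m(\Omega_i-a_{i\nu})\cap\rho_\nu\B=\emptyset\quad\text{for all }\nu.
\end{equation}
The system {\sc has rank} $\alpha\in[0,1)$ if this can be arranged with $\rho_\nu=\gamma r_\nu^\alpha$ for some $\gamma>0$. It is {\sc stationary} if this can be arranged with $\rho_\nu/r_\nu\to\infty$. The least rank, when it exists, is the {\sc critical rank}.
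\end{Definition}

The first notion is \cite[Definition~3.1]{MP}, and rank $0$ means local extremality. A system that has a rank is stationary. So is a finite system that is rated extremal for any rate function in the sense of \cite[Definition~4.1]{MP}.

It is convenient to keep the last set fixed. For a {\em shift} $a=(a_1,\ldots,a_{m-1})\in\R^{(m-1)n}$, with $a_m:=0$, define
\[
\delta(a):=\dist\Big(0;\bigcap_{i=1}^m(\Omega_i-a_i)\Big)\in[0,\infty],\qquad
\omega(r):=\sup_{\|a\|<r}\delta(a).
\]

\begin{Lemma}[Ranks via the modulus $\omega$]\label{mod}
A system has rank $\alpha$ if and only if $\limsup_{r\downarrow0}\omega(r)/r^\alpha>0$. It is stationary if and only if $\limsup_{r\downarrow0}\omega(r)/r=\infty$.
\end{Lemma}
\begin{proof}
Let \eqref{sep} hold with $\rho_\nu/r_\nu\to\infty$. The shift $a=(a_{i\nu}-a_{m\nu})_{i<m}$ satisfies $\|a\|<2\sqrt m\,r_\nu$ and $\delta(a)\ge\rho_\nu-r_\nu$. Hence $\omega(2\sqrt m\,r_\nu)\ge\rho_\nu/2$ for large $\nu$, which gives both ``only if'' parts. Conversely, $\omega(t_\nu)>\rho_\nu$ yields \eqref{sep} with $0<r_\nu<t_\nu$, which gives both ``if'' parts.
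\end{proof}

A {\em basic set of degree at most $d$} is the solution set of finitely many polynomial inequalities, strict or not, of degree at most $d$. A {\em semialgebraic set of degree at most $d$} is a finite union of such sets. The number of polynomials is not restricted. We say that $A$ {\em has walls of degree $D$} if $\bd A$ is covered by the zero sets of finitely many nonzero polynomials of degree at most $D$. This property is preserved by finite unions and by complements.

We use the Tarski--Seidenberg theorem and the fact that a positive semialgebraic function on $(0,\varepsilon)$ is asymptotic at $0$ to $cr^\beta$ for some $c>0$ and rational $\beta$; see, e.g., \cite[Section~2]{LP}.

\begin{Lemma}[Denominators of growth exponents]\label{growth}
Let $E\subset\R^2$ be semialgebraic with walls of degree $D$, and let
\[
g_E(r):=\sup\big(\{0\}\cup\{\rho\mid(r,\rho)\in E\}\big).
\]
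Then, for small $r>0$, either $g_E\equiv0$, or $g_E\equiv\infty$, or $g_E(r)\asymp r^\beta$ with a fraction $\beta$ whose denominator is at most $D$.
\end{Lemma}
\begin{proof}
The sets where $g_E=0$ and where $g_E=\infty$ are semialgebraic. Outside the first two cases, $g_E$ is therefore finite and positive for small $r>0$, and $g_E(r)\sim cr^\beta$. Since $(r,g_E(r))\in\bd E$, some nonzero polynomial $\sum c_{ij}r^i\rho^j$ of degree at most $D$ vanishes at these points along a sequence $r\downarrow0$. The minimum of $i+j\beta$ over $c_{ij}\ne0$ must then be attained twice. Thus $\beta=(i-i')/(j'-j)$ with $0<|j'-j|\le D$.
\end{proof}

Finally, we need the {\em discriminant} of several forms \cite[Section~3 and Theorem~3.1]{Nie}. Let $1\le j\le k+1$. Consider the tuples $f=(f_1,\ldots,f_j)$ of forms of degree $d$ in $k+1$ variables that have a common nonzero complex root at which their gradients are linearly dependent. These tuples form a hypersurface. Its defining polynomial of least degree, $\Disc(f)$, can be taken real and is homogeneous of degree
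\[
\kappa=(k+1)\binom{k}{j-1}d^{\,j-1}(d-1)^{k+1-j}.
\]
The hypersurface is invariant under substitutions $G\in GL_{k+1}(\mathbb C)$. Hence $\Disc(f\circ G)=\chi(G)\Disc(f)$ with a polynomial character $\chi$, that is, a power of the determinant. Scalar matrices identify the power:
\begin{equation}\label{weight}
\Disc(f\circ G)=(\det G)^{w}\Disc(f),\qquad w=\frac{d\kappa}{k+1}\le d(2d-1)^k.
\end{equation}
The last inequality follows from the binomial theorem.

\section{Gaps in the Ranks of Semialgebraic Systems}

Effective quantifier elimination \cite[Theorem~14.16]{BPR} would bound the denominators of critical ranks by $d^{O(mn^2)}$. To obtain the right constant in the exponent, we estimate the walls of a projection directly by the usual method of perturbation and critical points.

\begin{Lemma}[Walls of projections]\label{proj}
Let $C\subset\R^\ell\times\R^k$ be a basic set of degree at most $d$, let $S$ be relatively open and closed in $C$, and let $\pi(y,x):=y$. Then $\pi(S)$ has walls of degree $D:=d(2d-1)^k$.
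\end{Lemma}
\begin{proof}
{\bf Step 1: limits.} Suppose that the indicator functions of sets $A_\nu\subset\R^\ell$ converge pointwise to that of $A$, and that each $A_\nu$ has at most $M$ walls of degree $D$. Then the same is true of $A$. Indeed, normalize the $M$ polynomials and pass to a subsequence along which they converge to nonzero polynomials. If none of the limits vanishes at $y$, a fixed ball around $y$ misses $\bd A_\nu$ for large $\nu$. The indicators of these $A_\nu$, and hence that of $A$, are constant on the ball. Thus $y\notin\bd A$.

{\bf Step 2: critical values.} Let $P_i$, $i\in J$, be polynomials in $(y,x)$ of degree at most $d$, where $1\le|J|\le k+1$. Put
\[
f_i^y(x_0,x):=x_0^dP_i(y,x/x_0),\qquad \Phi_J(y):=\Disc\big((f_i^y)_{i\in J}\big).
\]
For fixed $y$, the coefficients of $f_i^{ty}(x_0/t,x)$ stay bounded as $t\to\infty$. By \eqref{weight}, so does $t^{-w}\Phi_J(ty)$. Hence $\deg\Phi_J\le D$. If all these $P_i$ vanish at $(y,x)$ and the gradients $\nabla_xP_i(y,x)$ are linearly dependent, then Euler's identity shows that the gradients of the $f_i^y$ at $(1,x)$ are dependent. In this case $\Phi_J(y)=0$.

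{\bf Step 3: the compact case.} Let $C=\{P_1\ge0,\ldots,P_s\ge0\}$ be compact. Choose a bounded open set $O\supset S$ with $\overline O\cap C=S$. By slightly perturbing $P_i+1/\nu$, choose polynomials $P_i^\nu\to P_i$ of degree at most $d$ such that $P_i^\nu\ge P_i$ on $\overline O$ and $\Phi^\nu_J(0)\ne0$ whenever $1\le|J|\le k+1$. This is possible because the last conditions hold for a dense set of coefficients.

The compact sets $S_\nu:=\{z\in\overline O\mid P_i^\nu(z)\ge0\text{ for all }i\}$ contain $S$, and every cluster point of a sequence $z_\nu\in S_\nu$ lies in $S$. Hence $S_\nu\subset O$ for large $\nu$, and $\pi(S_\nu)\to\pi(S)$ in the sense of Step~1.

For such $\nu$, take $y\in\bd\pi(S_\nu)$ and $(y,x)\in S_\nu$. If the $x$-gradients of the active constraints were independent, the implicit function theorem would make $y$ an interior point of $\pi(S_\nu)$. So some set of at most $k+1$ of them is dependent, and $\Phi_J^\nu(y)=0$ for some $J$. Thus $\pi(S_\nu)$ has at most $2^s$ walls of degree $D$, and so has $\pi(S)$ by Step~1.

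{\bf Step 4: the general case.} Obtain $C_\nu$ from $C$ by replacing each strict inequality $P>0$ with $P\ge1/\nu$ and adding $\|(y,x)\|^2\le\nu$. Step~3 applies to $S\cap C_\nu$ with a number of walls independent of $\nu$. The sets $\pi(S\cap C_\nu)$ increase to $\pi(S)$, so Step~1 finishes the proof.
\end{proof}

\begin{Theorem}[Rationality and gaps of critical ranks]\label{upper}
Every stationary system of $m$ closed semialgebraic sets of degree at most $d$ in $\R^n$ has a critical rank, which is a fraction with denominator at most $\Delta$. In particular, such a system always has rank $1-1/\Delta$, and it is locally extremal if it has some rank below $1/\Delta$.
\end{Theorem}
\begin{proof}
Put $N:=(m-1)n$ and $D:=d(2d-1)^n$. By Lemma~\ref{proj}, the closed set
\[
A:=\big\{(\rho,a)\mid\exists\,x\in\R^n:\ \|x\|^2\le\rho^2,\ x+a_i\in\Omega_i\text{ for }i=1,\ldots,m\big\}
\]
has walls of degree $D$. Hence so does the open set
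\[
U:=\{\rho>0\}\setminus A=\{(\rho,a)\mid0<\rho<\delta(a)\}.
\]
Let $P_1,\ldots,P_s$ define walls of $U$, and consider
\[
V:=\big\{(r,\rho,a)\mid(\rho,a)\in U,\ r>0,\ \|a\|^2<r^2,\ P_j(\rho,a)\ne0\text{ for all }j\big\}.
\]
For each choice of signs, the basic set $\{r>0,\ \|a\|^2<r^2,\ \pm P_j>0\text{ for all }j\}$ misses $\R\times\bd U$. Its intersection with $V$ is therefore relatively open and closed in it. A second application of Lemma~\ref{proj} shows that the projection $E$ of $V$ to the $(r,\rho)$-plane has walls of degree
\[
D(2D-1)^N\le(2D)^{N+1}\le\Delta.
\]

Since $U$ is open and the zero sets of the $P_j$ are nowhere dense, $g_E=\omega$. We now use Lemmas~\ref{mod} and \ref{growth}. Stationarity excludes $\omega\equiv0$ and $\beta\ge1$. If $\omega\equiv\infty$ or $\beta\le0$, the critical rank is $0$. Otherwise the ranks of the system fill exactly the interval $[\beta,1)$, and the denominator of $\beta$ is at most $\Delta$.
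\end{proof}

Thus general rate functions cover no finite semialgebraic system beyond those covered by ranks. This is false for arbitrary closed sets.

\begin{Example}[A stationary system without a rank]
In $\R^3$, let $\Omega_2:=\{0\}\times\{0\}\times\R$, and let $\Omega_1$ and $\Lambda_1$ be the complements of the open sets
\[
\big\{x_1>0,\ |x_2|+x_1^2<x_1e^{-|x_3|/x_1}\big\}\quad\text{and}\quad\big\{x_1>0,\ |x_2|<x_1e^{-|x_3|/x_1}\big\},
\]
respectively. Let $t$ be the first coordinate of a shift $a$. If $t\le0$, then $\delta(a)=0$. If $0<t<1$, then $\delta(a)\le t\ln(1/t)$, with equality for $a=(t,0,0)$. Hence $\omega(r)=r\ln(1/r)$ for small $r$. The system is stationary and has no rank.

Moreover, $\Lambda_1\subset\Omega_1$ and $\dist(x;\Lambda_1)\le\|x\|^2$ on $\Omega_1$, as one sees by increasing $|x_2|$ by $x_1^2$. So $\Lambda_1$ and $\Omega_2$ are the contingent cones of the two sets at $0$, and $(\Lambda_1-(1,0,0))\cap\Omega_2=\emptyset$. This shows that \cite[Proposition~3.3]{MP}, which derives a rank from such tangential extremality, needs an additional hypothesis. Its proof uses that the shifted cones lie at a positive distance, which fails here.
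\end{Example}

\section{Systems with Prescribed Critical Ranks}

In this section $n\ge7$. Write points of $\R^n$ as $(y,w)\in\R^{n-2}\times\R^2$ and shifts as $a_i=(-b_i,c_i)$ for $i<m$. The vectors $b_i$ are the rows of an $(m-1)\times(n-2)$ matrix $b$.

A {\em test} is a pair $(J,T)$. Here $J$ is a set of matrix positions lying in pairwise different columns, and $T\subset\R^{n-2}$ is a closed semialgebraic set of degree at most $d$ containing $0$. A {\em solution} of the test at $b$ is a point
\[
y\in T\quad\text{with}\quad y_j=b_{ij}\ \text{ for all }(i,j)\in J.
\]
So a test reads the entries of $b$ listed in $J$ and treats the other coordinates of $y$ as unknowns. Given finitely many tests, let $\mu(b)$ be the infimum of the norms of all solutions of all these tests at $b$. The next lemma makes the shifted sets meet as soon as {\em one} test is solvable.

\begin{Lemma}[From tests to sets]\label{tests}
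For any tests $(J_t,T_t)$, $t=1,\ldots,M$, there are a system of $m$ semialgebraic sets of degree at most $d$ in $\R^n$ and a constant $C$ such that
\[
\delta(a)\le C\big(\|a\|+\mu(b)\big)\ \text{ for all }a,\qquad\delta(a)\ge\mu(b)\ \text{ if all }c_i=0.
\]
The sets $\Omega_1,\ldots,\Omega_{m-1}$ are finite unions of polyhedral cones.
\end{Lemma}
\begin{proof}
Define the cones $W_t:=\{(y,w)\mid\|y\|_\infty\le w_1,\ |w_2-tw_1|\le w_1/3\}$ and the sets
\begin{align*}
\Omega_i&:=\bigcup_t\big\{(y,w)\in W_t\mid y_j=0\text{ whenever }(i,j)\in J_t\big\},\quad i<m,\\
\Omega_m&:=\bigcup_t\big\{(y,w)\in W_t\mid y\in T_t\big\}.
\end{align*}
Choose $K$ so that each $W_t$ contains the ball of radius $1/K$ around $(0,(1,t))$. Let $y$ solve test $t$ at $b$, and put $\lambda:=K(\|y\|+\|a\|)$ and $x:=(y,\lambda(1,t))$. Then $x+a_i\in W_t$ for all $i\le m$, and the definition of a solution gives $x+a_i\in\Omega_i$. This proves the first estimate.

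Now let all $c_i=0$, and let $(y,w)$ belong to all the shifted sets. If $w_1=0$, then $y=0$ and $y-b_i=0$ for all $i$, so $b=0$ and $\mu(b)=0$. If $w_1>0$, only one index $t$ satisfies $|w_2-tw_1|\le w_1/3$. All $m$ inclusions then refer to this $t$, and together they say that $y$ solves test $t$. In both cases $\|(y,w)\|\ge\mu(b)$.
\end{proof}

Put $k:=(m-1)(n-4)$ and $h:=n-6$, so that $Q=d^{kh}$. A {\em chain} is a sequence of positive integers $q_0=1,q_1,\ldots,q_{kh}$ with
\[
q_l=e_lq_{l-1}+f_l,
\]
where the {\em steps} $(e_l,f_l)$ are pairs of nonnegative integers satisfying $1\le e_l+f_l\le d$.

\begin{Proposition}[From chains to ranks]\label{chain}
Let $p<q$ be two of the terms $q_0,q_h,q_{2h},\ldots,q_{kh}$ of a chain, and let $\alpha=p/q$ or $\alpha=1-p/q$. Then some system as in Lemma~{\rm\ref{tests}} satisfies $\omega(r)\asymp r^\alpha$ for small $r$, and so has critical rank $\alpha$.
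\end{Proposition}
\begin{proof}
Denote $\sigma:=b_{11}$ and $v_0:=b_{12}$. Let $v_1,\ldots,v_k$ be the entries of $b$ in columns $3,\ldots,n-2$, listed row by row. Consecutive entries of this list lie in different columns. A test may therefore read $\sigma,v_0,v_{j-1},v_j$ and still have $h$ coordinates left for unknowns $z_1,\ldots,z_h$. Unused coordinates are unconstrained, and we set them to zero when exhibiting solutions. Let $p=q_{j'h}$ and $q=q_{j''h}$. We use the following tests.
\begin{itemize}
\item[(A)] $v_0\le0$ or $v_0\ge\sigma$.
\item[(B$_j$)] For $j=1,\ldots,k$, with $z_0:=v_{j-1}$:
\[
\sigma^{e+f-1}z_l=z_{l-1}^{\,e}v_0^{\,f}\quad(l=1,\ldots,h)\qquad\text{and}\qquad(2v_j-z_h)(v_j-2z_h)\ge0,
\]
where $(e,f)$ in the $l$th equation is step number $(j-1)h+l$ of the chain.
\item[(C)] $2v_{j''}\le\sigma^2$ or $v_{j''}\ge2\sigma^2$.
\item[(D)] $\sigma z_1=v_{j'}$ if we aim at $\alpha=p/q$, and $v_{j'}z_1=\sigma^2$ if we aim at $\alpha=1-p/q$.
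\end{itemize}
Each of them defines a closed set of degree at most $d$ containing $0$.

We first show that $\mu(b)\le C\|b\|^\alpha$ whenever $\|b\|\le1$. If (A) is solvable, then $\mu(b)\le\|b\|$. Otherwise $\sigma>0$ and $u:=v_0/\sigma\in(0,1)$. We claim by induction on $j$ that either $\mu(b)\le C\|b\|$ or
\begin{equation}\label{reg}
v_j\asymp\sigma u^{q_{jh}},
\end{equation}
with constants independent of $b$. For $j=0$, relation \eqref{reg} is the definition of $u$. If it holds for $j-1$, the equations of (B$_j$) have the unique solution
\[
z_l=\sigma(z_{l-1}/\sigma)^eu^f\asymp\sigma u^{q_{(j-1)h+l}},\qquad l=1,\ldots,h.
\]
In particular, $0<z_l\le C\sigma$. If the inequality of (B$_j$) holds, this gives $\mu(b)\le C\|b\|$. If it fails, then $z_h/2<v_j<2z_h$, which is \eqref{reg}. The claim is proved.

It remains to treat the case where \eqref{reg} holds for all $j$. If (C) is solvable, then again $\mu(b)\le\|b\|$. Otherwise $\sigma u^q\asymp v_{j''}\asymp\sigma^2$. Hence $u\asymp\sigma^{1/q}$ and $v_{j'}\asymp\sigma^{1+p/q}$. Now (D) has a solution with $z_1\asymp\sigma^\alpha$, and $\mu(b)\le C\|b\|^\alpha$ follows.

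For the opposite estimate, take $u\in(0,1)$ and define $b$ by
\[
\sigma:=u^q,\qquad v_j:=\sigma u^{q_{jh}}\quad(j=0,\ldots,k),
\]
with all other entries zero. Test (A) is unsolvable, and so is (C) because $v_{j''}=\sigma^2$. The equations of (B$_j$) force $z_h=v_j>0$, which violates its inequality. Only (D) is solvable, and it forces $z_1=\sigma^\alpha$. Thus $\mu(b)\ge\sigma^\alpha$, while $\|b\|\le\sqrt{k+2}\,\sigma$ and $\sigma\in(0,1)$ is arbitrary.

Lemma~\ref{tests} turns the two estimates into $\omega(r)\asymp r^\alpha$, and Lemma~\ref{mod} identifies the critical rank.
\end{proof}

Let $\mathcal R(m,n,d)$ be the set of positive critical ranks of systems of $m$ closed semialgebraic sets of degree at most $d$ in $\R^n$. We can now prove the main result.

\begin{Theorem}[Attainable critical ranks]\label{main}
Let $m,d\ge2$ and $n\ge7$, and let $Q$ be given by \eqref{QD}. Then $\mathcal R(m,n,d)$ contains $1/Q$, $1-1/Q$, and every fraction $p/q$ with $0<p<q<Q^{1/6}$.
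\end{Theorem}
\begin{proof}
The chain whose steps all equal $(d,0)$ has $q_0=1$ and $q_{kh}=Q$. Proposition~\ref{chain} gives the ranks $1/Q$ and $1-1/Q$.

For the last assertion put $K:=\lfloor k/2\rfloor h$ and $s:=\lceil K/2\rceil$. Since $k\ge3$, we have $s\ge kh/6$. Hence $p$ and $q$ have at most $s$ digits in base $d$. Such a number can be reached from any term in at most $2s-1\le K$ steps: use $(0,f)$ for its leading digit $f$, and then $(d,0)$ followed by $(1,f)$ for each further digit $f$. Padding with steps $(1,0)$ gives a chain with $q_K=p$ and $q_{2K}=q$. Proposition~\ref{chain} applies to it.
\end{proof}

\begin{Corollary}[Size of the two gaps]
Let $m,d\ge2$ and $n\ge7$, and let $\varepsilon$ be either $\min\mathcal R(m,n,d)$ or $1-\max\mathcal R(m,n,d)$. Then $Q\le1/\varepsilon\le\Delta\le Q^{43}$, and
\[
\frac{\log(1/\varepsilon)}{(m-1)n^2\log d}\to1\quad\text{as }n,d\to\infty,\text{ uniformly in }m.
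\]
\end{Corollary}
\begin{proof}
The first two inequalities come from Theorems~\ref{main} and \ref{upper}. The other assertions follow from \eqref{QD} and
\[
\frac{\log\Delta}{\log Q}\le\frac{(n+1)^2}{(n-4)(n-6)}\cdot\frac{\log2d}{\log d}\le\frac{128}{3}.\qedhere
\]
\end{proof}

\section{Smooth Systems and Limits of Polynomial Criteria}

The sets of Section~4 are unions of many pieces. We now show that the exponent $n^2$ in the gap at $0$ does not depend on this. It persists, with a smaller constant, for two smooth manifolds.

\begin{Theorem}[Slowly open polynomial mappings]\label{smooth}
Let $d\ge2$, $\ell\ge9$, and $L:=d^{\lfloor(\ell-6)^2/8\rfloor}$. There is a polynomial mapping $F\colon\R^{\ell+1}\to\R^\ell$ of degree $d$ with $F(0)=0$ such that:

{\bf (i)} $F(\rho\B)$ is a neighborhood of $0$ for every $\rho>0$.

{\bf (ii)} For all small $\rho>0$, the set $F(\rho\B)$ omits a point of norm $(2\rho)^L/2$.

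\noindent The graph of $F$ and the subspace $\R^{\ell+1}\times\{0\}$ form a system in $\R^{2\ell+1}$ whose critical rank lies in $(0,1/L]$.
\end{Theorem}
\begin{proof}
In this proof put $k:=\lfloor(\ell-5)/4\rfloor\ge1$ and $h:=\ell-6-2k\ge1$. Checking the residues of $\ell$ modulo $4$ gives $kh=\lfloor(\ell-6)^2/8\rfloor$. Thus $L=D^k$ with $D:=d^h$. The $\ell+1$ variables are
\[
s,\ \tau,\ y_0,\ \xi,\ \zeta,\ \eta,\qquad y=(y_1,\ldots,y_{k-1},y_*),\qquad\lambda_0,\ldots,\lambda_{k-1},\qquad z_0,\ldots,z_h.
\]
We also write $y_k:=\tau$. Let $F:=(\tau y,H)$, where $H$ has the following $k+h+6$ components, with $i$ ranging over $0,\ldots,k-1$:
\begin{align}
&\|y\|^2-s^2,\qquad y_0-s^2,\label{H1}\\
&\lambda_i(\xi-is)\ \text{ for each }i,\qquad\textstyle\sum_i\lambda_i-s,\label{H2}\\
&\textstyle sz_0-\sum_i\lambda_iy_i,\qquad s\zeta-\sum_i\lambda_iy_{i+1},\qquad s^{d-1}z_l-z_{l-1}^d\ \ (l=1,\ldots,h),\label{H3}\\
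&\eta^2+\zeta^2-z_h^2.\label{H4}
\end{align}

We begin with (ii). Put $u_j:=(2\rho)^{D^j}/2$, so that $u_0=\rho$ and $u_{j+1}>u_j^D$. For small $\rho<1$ there is a unit vector $\theta=(u_1,\ldots,u_{k-1},\theta_*)\in\R^k$. Suppose that $F(x)=(u_k\theta,0)$ with $\|x\|\le\rho$. By \eqref{H1}, $|s|=\|y\|\ne0$, and the numbers $c_j:=|y_j/s|$ satisfy
\[
c_0=|s|\le u_0,\qquad c_j=u_j\quad(0<j<k),\qquad c_k=u_k/s^2\ge u_k.
\]
Hence $c_{j+1}>c_j^D$ for all $j<k$. On the other hand, \eqref{H2} gives an index $j$ with $\xi=js$, $\lambda_j=s$, and $\lambda_i=0$ for $i\ne j$. Then \eqref{H3} yields $\zeta=y_{j+1}$ and $z_h=s(y_j/s)^D$, and \eqref{H4} yields $c_{j+1}\le c_j^D$. This contradiction proves (ii).

Suppose next that (i) fails for some $\rho$. Then there are points $(r_\nu\theta_\nu,b_\nu)\to0$ outside $F(\rho\B)$, with $r_\nu\ge0$ and unit vectors $\theta_\nu\to\theta$. Fix $s\in(0,1)$ with $ks\sqrt{\ell+1}<\rho$, and put $y:=s\theta$, $y_0:=s^2$, $\tau:=0$. Since $y_0\ne0=y_k$, there is $j<k$ with $y_j\ne0=y_{j+1}$. Complete these values to a point $\bar x$ by
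\[
\xi:=js,\quad\lambda_j:=s,\quad\lambda_i:=0\ (i\ne j),\quad\zeta:=0,\quad z_l:=s(y_j/s)^{d^l},\quad\eta:=|z_h|>0.
\]
Then $H(\bar x)=0$. All coordinates of $\bar x$ are bounded by $ks$ in absolute value, so $\|\bar x\|<\rho$.

Keep $s$ fixed and substitute $y=t\theta'$ and $\tau=r/t$ with $t$ near $s$. This makes $\tau y=r\theta'$. The equation $H=b$ becomes a square system in the unknowns
\[
t,\quad y_0,\quad(\lambda,\xi),\quad z_0,\quad\zeta,\quad z_1,\ldots,z_h,\quad\eta,
\]
with parameters $(\theta',r,b)$ near $(\theta,0,0)$. Its Jacobian at $\bar x$ is block triangular. The scalar diagonal blocks are $2s,1,s,s,s^{d-1},\ldots,s^{d-1},2\eta$. The remaining block comes from \eqref{H2}. It sends $(\dot\lambda,\dot\xi)$ to the numbers $(j-i)s\dot\lambda_i$ for $i\ne j$, $s\dot\xi$, and $\sum_i\dot\lambda_i$, so it is nonsingular. The implicit function theorem gives $(r_\nu\theta_\nu,b_\nu)\in F(\rho\B)$ for large $\nu$. This contradiction proves (i).

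Finally, let $\Omega_1$ be the graph and $\Omega_2$ the subspace. For $a=(a',a'')\in\R^{\ell+1}\times\R^\ell$ we have $\delta(a)=\dist(a';F^{-1}(a''))$. By (ii) and Lemma~\ref{mod}, the system has rank $1/L$. By (i), $\omega(r)\to0$ as $r\downarrow0$, so it does not have rank $0$. Its critical rank exists by Theorem~\ref{upper} and thus lies in $(0,1/L]$.
\end{proof}

The rated extremal principle is a necessary condition. One might try to make it characterize the ranks by adding nearby points, multipliers, or higher-order directions. The next definition describes conditions of this kind in which the rank enters only through the size $r$ of the shift and the radius $\rho$ of the ball.

\begin{Definition}[Polynomial criteria]
A {\sc polynomial criterion} of degree $d'\ge2$ with $M\ge1$ auxiliary variables is a semialgebraic set $S\subset\R^2\times\R^M$ of degree at most $d'$. It {\sc accepts} $\alpha\in(0,1)$ if there are $\gamma>0$ and $(r_\nu,\rho_\nu,w_\nu)\in S$ with $r_\nu\downarrow0$ and $\rho_\nu\ge\gamma r_\nu^\alpha$.
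\end{Definition}

The set $S$ may depend on the system in any way. For two sets and $R=\rho/r$, the quantitative extremal principle of \cite[Remark~4.7]{MP} asks for Fr\'echet normals $x_i^*$ to $\Omega_i$ at points $x_i\in\Omega_i$ such that
\[
\|x_i\|^2\le Cr\rho,\qquad\rho\|x_1^*+x_2^*\|^2\le Cr,\qquad\|x_1^*\|^2+\|x_2^*\|^2\ge1.
\]
For the system of Theorem~\ref{smooth}, this is a criterion of degree $\max\{d,3\}$ with $4n$ auxiliary variables. We show that an exact criterion of degree $d^{O(1)}$ needs at least a constant times $n^2$ of them when $n$ is large.

\begin{Corollary}[Lower bound for exact criteria]
Let $n=2\ell+1\ge19$. If a polynomial criterion of degree $d'$ with $M$ auxiliary variables accepts exactly the ranks of the system in Theorem~{\rm\ref{smooth}}, then
\[
(M+1)\log(2d')>\Big\lfloor\frac{(n-13)^2}{32}\Big\rfloor\log d.
\]
\end{Corollary}
\begin{proof}
Otherwise $(2d')^{M+1}\le L$. By Lemma~\ref{proj}, the projection $E$ of $S$ to the $(r,\rho)$-plane then has walls of degree $d'(2d'-1)^M<L$. The criterion accepts $\alpha$ exactly when $\limsup_{r\downarrow0}g_E(r)/r^\alpha>0$, and it accepts the critical rank $\alpha^*\in(0,1/L]$. Lemma~\ref{growth} shows that either $g_E\equiv\infty$, or $g_E(r)\asymp r^\beta$ with a fraction $\beta\le1/L$ whose denominator is less than $L$. In the second case $\beta\le0$. In both cases the criterion accepts $\alpha^*/2$, which is not a rank of the system.
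\end{proof}

\begin{Remark}[Comparison with earlier bounds]
The lower bounds known to us for \L ojasiewicz and error bound exponents are of order $d^n$. They come from chains of powers like the one inside each test (B$_j$); see \cite[Example~1]{BM} and the references there. Basu and Mohammad-Nezhad \cite{BM} showed that the degree bound $d^{O(n^2)}$ obtained by eliminating two quantifier blocks can be lowered to $d^{O(n)}$ for distance functions. Theorem~\ref{main} shows that no such reduction is possible for the modulus $\omega$. Also, the \L ojasiewicz bounds of \cite{BM,Ko} do not depend on the number of polynomials. In contrast, both gaps here are at most $8^{1-m}$ already for sets of degree two in $\R^7$.

We have determined the leading constant in the exponent only as $n,d\to\infty$. Its value for fixed $d$, and its value for smooth systems, are not settled here.
\end{Remark}

\end{document}
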